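# Strong lottery tickets without extra width

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis asserts that a large random network can be turned into any given smaller network by deleting weights, with no training. Its known proofs need the random network to be wider than the target, typically by a logarithmic factor. At constant depth some widening is unavoidable.

We show that depth removes this requirement. For even $n$, a random ReLU network of width exactly $n$ and depth $O(L\log(nL/\epsilon))$ can, with high probability, be pruned to approximate every norm-bounded network of the same width $n$ and depth $L$ to error $\epsilon$. This holds as long as the depth is below an exponential in $n$. The proof writes each target layer as a constant number of coupling layers, a device from the theory of normalizing flows, and builds each coupling from subset sums taken across depth. We also show that the width cannot be lowered, that an exponential limit on the depth is necessary, and that our depth is optimal up to a constant factor when $\epsilon\le (nL)^{-10}$.

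## 1 Introduction

Randomly initialized neural networks contain subnetworks that are accurate before any training (Ramanujan et al., 2020). The claim that this happens for every target, once the random network is large enough, is called the *strong lottery ticket hypothesis*, after the hypothesis of Frankle and Carbin (2019). The main theoretical question is how large the random network must be.

Existing constructions pay in width. Each target neuron is copied many times, and each target weight is assembled from the random weights that leave the copies. Pensia et al. (2020) proved that $O(\log(nL/\epsilon))$ copies suffice, and that a logarithmic factor is needed when the random network has two layers. Their lower bound counts parameters, so it leaves open how narrow a deeper random network can be. In the extreme case the two networks have equal width. There is then no room to copy a neuron, to hold a partial sum, or to separate a number into its positive and negative parts.

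Normalizing flows face a similar shortage of room, since their layers cannot change the dimension. Koehler, Mehta and Risteski (2020) showed that this costs little for linear maps. If the two halves of the coordinates take turns updating each other, a constant number of turns produces any matrix of positive determinant. We use this idea to prove the strong lottery ticket hypothesis at equal width, and we determine the depth it requires.

## 2 Related Work

Malach et al. (2020) gave the first proof of the hypothesis, with a polynomial increase in width. Orseau et al. (2020) and Pensia et al. (2020) made the dependence on the error logarithmic. The latter obtain width $O(n\log(nL/\epsilon))$ and depth $2L$ from a theorem of Lueker (1998) on random subset sums. Fischer et al. (2021) allow biases, and Burkholz (2022) lowers the depth to $L+1$ while keeping a logarithmic factor in the width. Recent work treats quantized weights (Kumar and Natale, 2026) and the removal of whole neurons (Ferré et al., 2026).

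The closest results are those that use extra depth. Burkholz et al. (2022) spread the construction of one target layer over several random layers. Sreenivasan et al. (2021) prune binary networks of depth $O(L\log(nL/\epsilon))$ that are wider by a polylogarithmic factor. To our knowledge, every earlier construction for dense targets uses several random neurons per target neuron in some layer. Giannou et al. (2023) reach equal width in a different model, with skip connections and trainable real parameters in the normalization layers.

Our starting point is Theorem 2 of Koehler et al. (2020). It factors every matrix of even size and positive determinant into boundedly many linear affine couplings. Urschel (2023) showed that six block unitriangular factors suffice when the determinant is one. We need bounds on the norms of the factors, so we prove a variant using Whitehead's lemma and classical commutator identities. Our subset sum lemma follows Lueker's method of tracking the measure of the approximable targets (see also da Cunha et al., 2023). Adding an offset to keep a ReLU linear is standard for narrow networks (Hanin and Sellke, 2017).

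## 3 Overview of Results

### 3.1 Results About Networks of Equal Width

We write $\sigma$ for the coordinatewise ReLU and $\|\cdot\|$ for the Euclidean and operator norms. Inequalities between vectors are coordinatewise.

**Definition 1.** A *network of width $n$ and depth $D$* is a composition of maps $h\mapsto\sigma(W_th+b_t)$, $t=1,\dots,D$, with $W_t\in\mathbb R^{n\times n}$ and $b_t\in\mathbb R^n$. A *pruning* is obtained by setting some entries of the $W_t$ and $b_t$ to zero. The network is *random* if all entries are independent with a common law $\mu$ that has density at least $\alpha>0$ on $[-1,1]$.

The uniform law on $[-1,1]$ and the standard Gaussian both qualify. The target class $\mathcal F(n,L)$ consists of the networks of width $n$ and depth $L$ whose weight matrices and bias vectors have norm at most $1$. We say that $\hat g$ is *within $\epsilon$* of $f$ if $\|\hat g(x)-f(x)\|\le\epsilon$ for all $x\in[0,1]^n$.

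**Question 1:** Must a random network be wider than the networks it is pruned to approximate?

The answer is no.

**Theorem 1 (Lottery tickets at equal width).** *There are constants $C,c>0$, depending only on $\alpha$, such that the following holds. Let $n$ be even, $L\ge1$, $\epsilon\in(0,1/2]$, and*
$$D\ge CL\log(nL/\epsilon).$$
*With probability at least $1-\epsilon-Dn^2e^{-cn}$, a random network of width $n$ and depth $D$ has, for every $f\in\mathcal F(n,L)$, a pruning within $\epsilon$ of $f$.*

The theorem uses no skip connections and no rescaling of weights or outputs. At the smallest allowed depth the network has $O(n^2L\log(nL/\epsilon))$ parameters, the same order as in Pensia et al. (2020). Unlike theirs, our random network has biases, and the proof uses them. A target of odd width $n$ is covered at width $n+1$.

Signed inputs and a linear output layer are also covered.

**Corollary 2.** *Let the target and the random network have input and output dimensions $n_{\rm in},n_{\rm out}\le n/2$, hidden layers of even width $n$, and no ReLU in the last layer. Then Theorem 1 holds with the error measured on $[-1,1]^{n_{\rm in}}$.*

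The proof is in Appendix A.

**Remark.** Multiplying each $W_t$ by $s_t>0$ and each $b_t$ by $s_1\cdots s_t$ multiplies every pruning by $s_1\cdots s_D$. As in Fischer et al. (2021), the results therefore extend to initializations scaled in this way, up to one fixed factor on the output.

### 3.2 Results About General Architectures

**Question 2:** Can the depth, the width or the failure probability in Theorem 1 be substantially improved?

We begin with the depth.

**Theorem 3.** *Let $n\ge4$ and $\epsilon\le(nL)^{-10}$. Consider a network of any architecture with $P$ prunable parameters, drawn from any distribution. Suppose that each $f\in\mathcal F(n,L)$ is within $\epsilon$ of a pruning with probability at least $1/2$. Then*
$$P+1\ge \frac{n^2L}{256}\log_2\frac1\epsilon .$$

At width $n$ we have $P=D(n^2+n)$. For $\epsilon\le(nL)^{-10}$, the depth in Theorem 1 is therefore optimal up to a constant factor. Pensia et al. (2020) prove such a counting bound without the factor $L$, and leave its extension to deep networks for future work.

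Theorem 1 says nothing once $D$ exceeds an exponential in $n$. Some restriction of this kind is needed, because deep narrow networks contain dead neurons (compare Lu et al., 2020).

**Theorem 4.** *If some hidden layer of a network has fewer than $n$ neurons, then every pruning has error at least $1/2$ on the identity map of $[0,1]^n$. The same conclusion holds for a random network of width $n$ and depth $D$ with probability at least $1-\exp(-D\alpha^{n+1})$.*

**Takeaways.** The logarithmic overhead in lottery ticket theorems can be paid entirely in depth. Our constants are large, so the results describe what pruning can represent and do not give a practical pruning method.

## 4 Proof of Theorem 1: Simulating a Layer with Pruned Couplings

Write $n=2d$, and split the coordinates into the first $d$ and the last $d$. An *additive coupling* is a matrix of the form
$$\begin{bmatrix}I&0\\A&I\end{bmatrix}\qquad\text{or}\qquad\begin{bmatrix}I&A\\0&I\end{bmatrix}.$$
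The half that it changes is *active*, and the other half is *passive*.

As a warmup, ignore the ReLUs and pretend that every $W_t$ has ones on its diagonal. We can prune $W_t$ to a coupling, and couplings with the same active half add:
$$\prod_t\begin{bmatrix}I&0\\A_t&I\end{bmatrix}=\begin{bmatrix}I&0\\ \sum_tA_t&I\end{bmatrix}.$$
Each entry of $\sum_tA_t$ is a subset sum of independent random numbers, so logarithmically many layers approximate any coupling. A constant number of couplings then gives any matrix of determinant one.

Three difficulties remain. The diagonal is random, and it may have no entry larger than one, so the signal decays. A ReLU follows every layer and may clip the partial sums. Finally, the determinant of the target has to be matched. The next proposition deals with all three.

**Proposition 5 (One layer).** *There are $K,c>0$, depending only on $\alpha$, such that the following holds. Let $n$ be even, let $\ell=\lfloor m/K\rfloor$, and suppose $N:=2^\ell\ge n$. With probability at least $1-1/N-mn^2e^{-cn}$, a random network of width $n$ and depth $m$ has, for all $T\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$ with $\|T\|,\|v\|\le N$, a pruning $\hat g$ such that*
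$$\|\hat g(x)-\sigma(Tx+v)\|\le 1/N\qquad\text{whenever } x\ge0,\ \|x\|\le N .$$

*Proof of Theorem 1.* Cut the random network into $L$ consecutive blocks, each of depth at least $\lfloor D/L\rfloor$. If $C$ is large enough, every block has $N\ge4nL/\epsilon$. Prune the $l$-th block to approximate the $l$-th target layer.

The target layers are $1$-Lipschitz, and their activations have norm at most $\sqrt n+L$. By induction, the output of block $l$ is nonnegative and within $l\epsilon/L$ of the target's activation. It is therefore a valid input to the next block. A union bound over the blocks gives the stated probability. ∎

We prove two general lemmas and then turn to the proposition.

### 4.1 Factoring into Couplings of Bounded Norm

**Lemma 1.** *There are absolute constants $q,C_0$ with the following property. Every $U\in\mathbb R^{2d\times2d}$ with $\det U=1$ and $\|U\|,\|U^{-1}\|\le\kappa$ is a product $E_q\cdots E_1$ of additive couplings whose blocks $A_r$ have norm at most $(2\kappa)^{C_0}$. The active halves alternate, starting with the first half.*

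*Proof.* Call a matrix *tame* if it and its inverse have norm at most $(2\kappa)^{O(1)}$. Call it *cheap* if it is a product of $O(1)$ tame additive couplings. All implied constants are absolute. It suffices to show that $U$ is cheap, since inserting identities fixes the number and order of the factors.

*Step 1: reduction to a block diagonal matrix.* Let $X$ and $Z$ be the top left and bottom left blocks of $U$. Take polar decompositions $X=O_X|X|$ and $Z=O_Z|Z|$. Then
$$|X|+|Z|\succeq\kappa^{-1}(X^\top X+Z^\top Z)\succeq\kappa^{-3}I .$$
Multiply $U$ on the left by the upper triangular coupling with block $O_XO_Z^\top$. The top left block becomes $X'=O_X(|X|+|Z|)$, which is tame. The resulting matrix factors as
$$\begin{bmatrix}X'&Y'\\Z'&W'\end{bmatrix}=\begin{bmatrix}I&0\\Z'X'^{-1}&I\end{bmatrix}\begin{bmatrix}X'&0\\0&V\end{bmatrix}\begin{bmatrix}I&X'^{-1}Y'\\0&I\end{bmatrix},$$
where $V$ is the Schur complement. The middle factor is a product of tame matrices, so $V$ is tame. Also $\det(X'V)=1$.

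*Step 2: Whitehead's identities.* For a tame $X\in\mathbb R^{d\times d}$, put
$$w(X)=\begin{bmatrix}I&X\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-X^{-1}&I\end{bmatrix}\begin{bmatrix}I&X\\0&I\end{bmatrix}=\begin{bmatrix}0&X\\-X^{-1}&0\end{bmatrix}.$$
Then $h(X):=\operatorname{diag}(X,X^{-1})=w(X)w(-I)$ is cheap. For tame $X$ and $Y$, so is
$$\operatorname{diag}(XYX^{-1}Y^{-1},I)=h(X)\,h(Y)\,h\big((YX)^{-1}\big).$$
We have $\operatorname{diag}(X',V)=\operatorname{diag}(X'V,I)\,h(V^{-1})$. It remains to write $X'V$ as a product of three commutators of tame matrices.

*Step 3: three commutators.* By the singular value decomposition, $X'V=O_1\Sigma O_2$ with $O_1,O_2\in SO(d)$ and with $\Sigma$ positive diagonal of determinant one.

A matrix $O\in SO(d)$ is a direct sum of planar rotations and an identity block. Let $X$ rotate by half of each angle, and let $Y$ reflect each plane in a line. Then $YX^{-1}Y^{-1}=X$, so $O=XYX^{-1}Y^{-1}$.

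Suppose the entries of $\Sigma$ lie in $[1/\kappa',\kappa']$. Order them by taking an entry $\ge1$ when the running product is $\le1$, and an entry $\le1$ otherwise. This is possible because the full product is one. The running products $p_1,\dots,p_d$ stay in $[1/\kappa',\kappa']$, and $p_d=p_0=1$. In this ordering $\Sigma=\operatorname{diag}(p_j/p_{j-1})$, which is the commutator of $\operatorname{diag}(p_j)$ with a cyclic permutation. ∎

### 4.2 Subset Sums with Unequal Scales

Since the signal decays, our summands will have different scales. Since a ReLU follows each summand, we also need control of the partial sums.

**Lemma 2.** *Let $0<\delta\le s\le s_1\le\dots\le s_k\le S$. Let $X_t=s_t\xi_t$, where the $\xi_t$ are independent and have density at least $\alpha$ on $[-1,1]$. With probability at least $1-2(S/\delta)^2e^{-\alpha k/4}$, for every $\beta\in[-s,s]$ there is $\Gamma\subseteq[k]$ such that*

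1. *$\big|\sum_{t\in\Gamma}X_t-\beta\big|\le2\delta$;*
2. *$|X_t|\le s_t$ for all $t\in\Gamma$;*
3. *$\sum_{t\in\Gamma,\,t\le j}X_t\ge\min(0,\beta)-2\delta$ for all $j$.*

*Proof.* First fix $\beta$. Put $s_0=s$ and $I_t=\min(0,\beta)+[0,s_t]$. These intervals increase with $t$, and they contain $0$ and $\beta$. Define
$$\Omega_0=[-\delta,\delta]\cap I_0,\qquad \Omega_t=\Omega_{t-1}\cup\big((\Omega_{t-1}+X_t)\cap I_t\big),\qquad \Phi_t=\frac{\mathbf 1[\beta\notin \Omega_t]}{|\Omega_t|},$$
where $|\Omega_t|$ is Lebesgue measure. Note that $\delta\le|\Omega_t|\le S$.

Condition on $X_1,\dots,X_{t-1}$. For $z\in I_t$ we have $z-\Omega_{t-1}\subseteq[-s_t,s_t]$, and hence
$$\Pr[z\in \Omega_t]\ge\alpha|\Omega_{t-1}|/s_t.\tag{1}$$
If $|\Omega_{t-1}|\ge s_t/2$, then (1) with $z=\beta$ gives $\mathbb E\Phi_t\le(1-\alpha/2)\Phi_{t-1}$. Otherwise let $\zeta=|\Omega_t|/|\Omega_{t-1}|-1$, which lies in $[0,1]$. Integrating (1) over $I_t\setminus \Omega_{t-1}$ gives $\mathbb E\zeta\ge\alpha/2$. Since $1/(1+\zeta)\le1-\zeta/2$, we get $\mathbb E\Phi_t\le(1-\alpha/4)\Phi_{t-1}$. Combining the two cases over all $t$,
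$$\Pr[\beta\notin \Omega_k]\le S\,\mathbb E\Phi_k\le(S/\delta)e^{-\alpha k/4}.$$

If $\beta\in \Omega_k$, there are points $e_t\in I_t$ with $|e_0|\le\delta$, $e_k=\beta$ and $e_t-e_{t-1}\in\{0,X_t\}$. The nonzero steps form a set $\Gamma$ satisfying the three claims with $\delta$ in place of $2\delta$. To finish, take a union bound over a $\delta$-net of $[-s,s]$ with at most $2S/\delta$ points. ∎

### 4.3 Layout and Routing

The network in Proposition 5 is divided into three consecutive parts:

- a *tuner*, which makes fine adjustments to the determinant;
- a *core*, which carries out the couplings and the target's ReLU on a very small copy of the signal;
- an *amplifier*, which restores the scale.

Each part has $O(\ell)$ layers, with constants that depend on $\alpha$ but not on $K$. We then take an integer $K\ge25$ so large that the three parts fit into $K\ell$ layers. Any remaining layers are appended to the core. Only after this do we set $\eta=1/(4K)$. Since $m\le2K\ell$,
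$$(1-\eta)^m\ge(1-2K\eta)^\ell=1/N.\tag{2}$$
We may assume that $n$, and hence $N$, exceeds any constant depending on $\alpha$. For smaller $n$ the proposition is vacuous once $c$ is small enough.

In every layer, pair neuron $i$ with neuron $i+d$. This divides $W_t$ into $d^2$ *tiles* of size $2\times2$, one for each input pair and output pair. To each layer we will assign a deterministic *window*: a set of $2\times2$ matrices that contains a random tile with probability at least $p=p(\alpha,\eta)>0$.

**Lemma 3.** *Except with probability $n^2e^{-pn/4}$, a layer has a perfect matching between its input and output pairs whose tiles all lie in the window.*

*Proof.* Otherwise Hall's theorem gives an $i\times j$ rectangle of tiles outside the window with $i+j=d+1$. At the cost of a factor two, assume $i\le j$. There are $\binom di\binom d{i-1}\le d^{2i}$ such rectangles, and each avoids the window with probability at most $e^{-pid/2}$. Put $x=d^2e^{-pd/2}$. If $x\le1/2$, the total is at most $2\sum_{i\ge1}x^i\le4x$, which is the stated bound. If $x>1/2$, that bound exceeds one. ∎

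Assume from now on that all $m$ layers have such a matching. In each layer take the first one in a fixed order. Relabel the pairs, layer by layer, so that the matched tiles lie on the diagonal. This permutes the output neurons in a way that does not depend on the target. The permutation is harmless, because we can permute the rows of $T$ and $v$.

Every parameter not explicitly kept below is pruned.

### 4.4 The Tuner

The tuner has $2k_0+1$ layers, all with window $[1/2,1]^{2\times2}$. In each diagonal tile we keep either the diagonal (*straight*) or the antidiagonal (*crossed*). On nonnegative inputs the tuner then computes a nonnegative matrix $P$ with one nonzero entry in each row and column. Its singular values lie in $[2^{-2k_0-1},1]$.

Let $P_+$ be the matrix with all tiles straight. Let $P_-$ differ from it by crossing one tile of the first layer. Then $\det P_+>0>\det P_-$.

**Lemma 4.** *There is $k_0=O(\ell)$ such that the following holds with probability at least $1-1/(2N)$, given the matchings. For each $P_0\in\{P_+,P_-\}$ and each $\Delta\in[0,2d]$, some choice of $P$ has $\det P/\det P_0>0$ and*
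$$\big|\log(\det P/\det P_0)-\Delta\big|\le nN^{-4}.$$

*Proof.* Group the last $2k_0$ layers in twos. Consider one pair of neurons and its tiles $Z,Z'$ in one group. Crossing both tiles multiplies the determinant by $e^{X}$, where
$$X=\log\frac{Z_{12}Z_{21}Z'_{12}Z'_{21}}{Z_{11}Z_{22}Z'_{11}Z'_{22}}.$$
The matchings depend only on which tiles lie in their windows. Given the matchings, the diagonal tiles are therefore independent, each with density at least $\alpha^4$ on its window.

If the eight entries were uniform on $[1/2,1]$, then $X$ would have a continuous density that is positive on $(-4\log2,4\log2)\supset[-2,2]$. Hence $X/2$ has density at least some $\alpha'(\alpha)>0$ on $[-1,1]$.

Apply Lemma 2 to each of the $d$ pairs, with $s=S=2$, $\delta=N^{-4}$ and $\beta=\Delta/d$. The errors sum to at most $nN^{-4}$. The failure probability is at most $8dN^8e^{-\alpha'k_0/4}$. This is below $1/(2N)$ when $k_0$ is a large enough multiple of $\ell$. ∎

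### 4.5 The Core

Put $\kappa=N^{10}2^{2k_0+1}$. Choose an integer $a\ge1$, and then an integer $a'\ge3$, so that
$$N^{a-1}\ge(2\kappa)^{C_0},\qquad M:=\kappa N^{aq},\qquad H:=M+2MN^{a+3},\qquad N^{a'}\ge3H .$$
Since $k_0=O(\ell)$, both integers can be taken to depend only on $\alpha$. A further integer constant $B$ is chosen in Lemma 5.

Each core layer has *nominal gains* $\gamma_1,\gamma_2\in\{1,\tfrac12\}$, one for each half. Its window is
$$\{Z:\ Z_{11}\in[(1-\eta)\gamma_1,\gamma_1],\ \ Z_{22}\in[(1-\eta)\gamma_2,\gamma_2]\}.$$
A layer is *neutral* if both nominal gains are $1$. We always keep the diagonal of $W_t$.

The core opens with $a'\ell$ layers that halve both halves. Two *units* follow, and then the leftover layers, which are neutral. A unit consists of $q+1$ shift stages alternating with $q$ coupling stages, whose active halves are ordered as in Lemma 1.

- A *shift stage* consists of $B\ell$ neutral layers.
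- A *coupling stage* consists of $a\ell$ layers that halve only the active half, then $B\ell$ neutral layers, then $a\ell$ layers that halve only the passive half.

Let $g_{t,i}$ be the product of the $i$-th diagonal entries of the first $t$ core layers. Let $G$ be the diagonal matrix of these products at the end of the core. By (2), each $g_{t,i}$ lies between $1/N$ times its nominal value and its nominal value. After the opening layers we therefore have
$$N^{a'}\le 1/g_{t,i}\le S:=N^{a'+2qa+1},\qquad\text{and}\qquad \|G\|\,\|G^{-1}\|\le N.\tag{3}$$
In the neutral layers of a coupling stage, for active $i$ and passive $j$, we also have
$$N^{a-1}\le g_{t-1,j}/g_{t,i}\le N^{a+1}.\tag{4}$$

**Lemma 5.** *For every constant $\nu>0$ there is $B=B(\alpha,\nu)$ such that the following holds with probability at least $1-1/(2N)$, given the matchings. Let $U_1,U_2$ have determinant one, and let $\|U_1^{\pm1}\|,\|U_2^{\pm1}\|,\|v_1\|\le\kappa$. Then some pruning of the core maps $u$ to within $N^{-\nu}$ of*
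$$G\,\sigma\big(U_2\,\sigma(U_1u+v_1)\big),$$
*for every $u\ge0$ with $\|u\|\le\kappa$ and $\|\sigma(U_1u+v_1)\|\le\kappa$.*

*Proof.* Divide the $i$-th activation after core layer $t$ by $g_{t,i}$, and call the result $u_{t,i}$. With hats denoting pruned parameters,
$$u_{t,i}=\sigma\Big(u_{t-1,i}+\sum_{j\ne i}\frac{g_{t-1,j}}{g_{t,i}}\,\hat W_{t,ij}\,u_{t-1,j}+\frac{\hat b_{t,i}}{g_{t,i}}\Big).$$
In particular, a layer in which only the diagonal is kept leaves $u\ge 0$ unchanged.

The core windows involve only weights that join a half to itself. Condition on those weights and on the matchings. The biases and the weights between different halves are still independent with law $\mu$.

Let $\delta\le1$ be a precision to be chosen below. We apply Lemma 2 in two ways:

- In each shift stage and for each $i$, apply it to the numbers $b_{t,i}/g_{t,i}$, with $s=N^{a'}$. Their scales are nondecreasing in $t$, because the diagonal weights are at most one.
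- In each coupling stage and for each active $i$ and passive $j$, apply it to the numbers $W_{t,ij}\,g_{t-1,j}/g_{t,i}$ from the neutral layers, sorted by scale, with $s=N^{a-1}$.

For large $N$ there are at most $N^3$ applications. They all succeed except with probability
$$2N^3(S/\delta)^2N^{-\alpha B/4}.\tag{5}$$
We work on this event.

*Shift stages.* Let $\|\beta\|_\infty\le N^{a'}$. In coordinate $i$, keep the biases that Lemma 2 selects for $\beta_i$. Write $\Sigma_1,\dots,\Sigma_k$ for their normalized partial sums, where $k=B\ell$. By induction on $k$, the output of the stage is
$$\max\Big(u_i+\Sigma_k,\ \max_{1\le t\le k}(\Sigma_k-\Sigma_t)\Big).$$
The first term is within $2\delta$ of $u_i+\beta_i$. By claims 1 and 3 of Lemma 2, the second lies between $0$ and $\sigma(\beta_i)+4\delta$. For $u_i\ge0$ we have $\sigma(\beta_i)\le\sigma(u_i+\beta_i)$. So on nonnegative inputs the stage computes $\sigma(u+\beta)$ to error $4\delta$ in the sup norm. It is $1$-Lipschitz in that norm.

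*Coupling stages.* Let $E$ be a coupling with the same active half as the stage, and with block $A$ of norm at most $N^{a-1}$. Keep the weights that Lemma 2 selects for each entry of $A$. The passive coordinates do not change during the stage.

Take $N$ large enough that $B\ell\le N$. By (4) and claim 2, the absolute values of all normalized weights entering one active coordinate from the passive half sum to at most
$$B\ell\cdot d\cdot N^{a+1}\le N^{a+3}.$$
The stage is therefore $N^{a+4}$-Lipschitz in the sup norm on nonnegative inputs.

Call $u$ *safe* if its passive coordinates lie in $[0,2M]$ and its active coordinates are at least $2MN^{a+3}$. On a safe input no preactivation in the stage is negative. The output is then within $2\delta\cdot d\cdot2M\le2NM\delta$ of $Eu$ in the sup norm. Also $Eu\ge0$ for safe $u$.

*Units.* Let $U$ be $U_1$ or $U_2$, and let $v'$ be $v_1$ or $0$ respectively. Write $U=E_q\cdots E_1$ by Lemma 1. For $u\ge0$ with $\|u\|\le\kappa$, the vectors $z_r=E_r\cdots E_1u$ have norm at most $M$.

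Let $o_r$ be the vector equal to $M$ on the passive half of $E_r$ and to $H$ on its active half. Then $z_{r-1}+o_r$ is safe. We prune the stages of the unit to approximate the following operations:

1. Shift by $o_1$.
2. For $r=1,\dots,q-1$, apply $E_r$ and then shift by $o_{r+1}-E_ro_r$.
3. Apply $E_q$ and then shift by $v'-E_qo_q$.

The shifts do not depend on $u$, and their sup norm is at most $3H\le N^{a'}$. If all stages were exact, the input to the $r$-th coupling would be the safe vector $z_{r-1}+o_r$. The last shift would then output $\sigma(Uu+v')$.

*Errors.* There are $4q+2$ stages in all. Each errs by at most $2NM\delta$ on its exact input, and each is $N^{a+4}$-Lipschitz. Since $\|G\|\le1$, the Euclidean error of the core is at most
$$\sqrt n\,(4q+2)\cdot2NM\delta\cdot N^{(a+4)(4q+2)}.$$
This is below $N^{-\nu}$ for some $\delta=N^{-O(1)}$ whose exponent depends only on $\alpha$ and $\nu$. Neither $\delta$ nor $S$ depends on $B$. We can therefore choose $B$ so that (5) is at most $1/(2N)$. ∎

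### 4.6 The Amplifier

With spare neurons, a signal can be doubled by copying it and adding the copies, as in Sreenivasan et al. (2021). Without them we use the sequence
$$(x,y)\mapsto(x+y,\,y)\mapsto(x,\,x+2y)\mapsto(x,\,2y).\tag{6}$$
Its coefficients lie in $[-1,1]$, and its states are nonnegative when $x,y\ge0$. The next lemma makes these properties stable under perturbation.

**Lemma 6.** *There are open boxes $\mathcal J_1,\dots,\mathcal J_6\subset(-1,1)^{2\times2}$, depending only on $\eta$, such that for all $Z_i\in\mathcal J_i$:*

1. *the diagonal entries of each $Z_i$ exceed $1-\eta/6$;*
2. *$\|Z_6\cdots Z_1-2I\|<2\eta$;*
3. *each product $Z_6\cdots Z_i$ has an inverse with positive entries.*

*Proof.* The three steps in (6) are
$$F_1=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad F_2=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad F_3=\begin{bmatrix}1&0\\-1&1\end{bmatrix}.$$
Let $F_4,F_5,F_6$ be the same maps with the two coordinates exchanged. Every $F_i$ has unit diagonal, every product $F_i\cdots F_1$ is nonnegative, and $F_6\cdots F_1=2I$.

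For $0\le i\le5$, let $V_i$ be $\frac12F_i\cdots F_1$ with a small $\zeta>0$ added to each entry. Let $V_6=I$, and put $Z_i=(1-\eta/12)V_iV_{i-1}^{-1}$. The inverse of $Z_6\cdots Z_i$ is a positive multiple of $V_{i-1}$, which gives claim 3. As $\zeta\to0$ we have $Z_i\to(1-\eta/12)F_i$. So for small $\zeta$, claims 1 and 2 hold and all entries lie in $(-1,1)$. All of these conditions are open, so they persist on small boxes around the $Z_i$. ∎

The amplifier consists of $R=\rho\ell$ *rounds* of six layers, with windows $\mathcal J_1,\dots,\mathcal J_6$. The integer $\rho$ is chosen below. A round is *on* if we keep its diagonal tiles entirely. It is *off* if we keep only their diagonal entries. Let $Q_j$ be the product of the pruned weight matrices when exactly the first $j$ rounds are on. We record three properties.

**(A1)** For $y\ge0$ we have $Q_j^{-1}y\ge0$, and the pruned amplifier maps $Q_j^{-1}y$ to $y$. To see this, work backwards through the rounds. Claims 1 and 3 show that every intermediate state is nonnegative, so no ReLU acts.

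**(A2)** The pruned amplifier is $N^{6\rho}$-Lipschitz, and $\|Q_j\|\,\|Q_j^{-1}\|\le N$. The first bound holds because every tile has norm at most $2$. For the second, each round has condition number at most $(1+\eta)/(1-\eta)\le e^{3\eta}$, and $3\eta R\le\eta m/2\le\ell/4$.

**(A3)** The matrix $Q_0$ is diagonal with entries in $[1/N,1]$, every $\det Q_j$ is positive, and
$$d\le\log\det Q_{j+1}-\log\det Q_j\le2d .$$
The first statement follows from (2). Turning a round on multiplies the determinant of each pair by a factor between $4(1-\eta)^2$ and $4(1+\eta)^2/(1-\eta)^2$. Since $\eta\le1/100$, this factor lies in $[e,e^2]$.

### 4.7 Putting the Parts Together

*Proof of Proposition 5.* The constants are fixed in the order
$$k_0/\ell,\quad a,\quad a',\quad \rho,\quad B,\quad K,\quad \eta,\quad c.$$
Here $\rho$ is specified below, and $B$ comes from Lemma 5 with $\nu=6\rho+2$. With $c\le p/4$, the events of Lemmas 3, 4 and 5 hold together with the required probability. These events do not depend on $T$ or $v$.

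Fix $T$ and $v$. Raise every singular value of $T$ below $N^{-3}$ to $N^{-3}$. This changes $\sigma(Tx+v)$ by at most $N^{-2}$, and the singular values now lie in $[N^{-3},N]$.

*Matching the determinant.* Choose $P_0\in\{P_+,P_-\}$ so that $\det P_0$ has the sign of $\det T$. Put
$$\Lambda_j=\log\frac{\det(Q_jGP_0)}{\det T}.$$
Since $\det G\le N^{-a'n}\le|\det T|$, we have $\Lambda_0\le0$. The lower bounds on the singular values of $Q_0$, $G$ and $P_0$ give
$$\Lambda_0\ge-n\log\big(N^2S\,2^{2k_0+1}\big)\ge-C_1d\ell,$$
where $C_1$ depends only on $k_0/\ell$, $a$ and $a'$. Take $\rho>C_1$. Then $\Lambda_R>0$ by (A3), so some $j$ has $\Lambda_j\in[-2d,0]$.

Let $Q=Q_j$, and take $P$ from Lemma 4 with $\Delta=-\Lambda_j$. We obtain
$$\det(QGP)=\theta^n\det T\qquad\text{for some }\theta>0\text{ with }|\log\theta|\le N^{-4}.\tag{7}$$

*Choosing the core.* Let $\lambda=\det(QG)^{-1/n}$, and set
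$$U_1=\lambda\theta\,TP^{-1},\qquad v_1=\lambda\theta\,v,\qquad U_2=(\lambda QG)^{-1}.$$
By (7), both matrices have determinant one. The condition number of $U_1$ is at most $\kappa_0:=N^42^{2k_0+1}=\kappa N^{-6}$. That of $U_2$ is at most $N^2\le\kappa_0$, by (3) and (A2). For a matrix of determinant one, the condition number bounds the norms of the matrix and its inverse.

We also have $\lambda\theta N^{-3}\le\|U_1\|\le\kappa_0$, so $\lambda\theta\le\kappa N^{-3}$ and $\|v_1\|\le\kappa$. Prune the core by Lemma 5.

*Following an input.* Let $x\ge0$ with $\|x\|\le N$. Put $y=\sigma(Tx+v)$, so that $\|y\|\le2N^2$. The tuner outputs $u=Px\ge0$, and $\sigma(U_1u+v_1)=\lambda\theta y$. Both vectors have norm at most $\kappa$.

By (A1), the vector $U_2(\lambda\theta y)=\theta G^{-1}Q^{-1}y$ is nonnegative. The output of the core is therefore within $N^{-6\rho-2}$ of $\theta Q^{-1}y$. By (A1) and (A2), the output of the amplifier is within $N^{-2}$ of $\theta y$.

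Finally, $\|\theta y-y\|\le4N^{-2}$. Including the change made to $T$, the total error is at most $6N^{-2}\le1/N$. ∎

## 5 Proof of Theorems 3 and 4: Lower Bounds on Depth and Width

### 5.1 Depth

A network with $P$ parameters has at most $2^P$ prunings. We compare this number with the size of a well-separated family of targets.

**Lemma 7.** *If $n\ge4$ and $\epsilon\le(nL)^{-10}$, then $\mathcal F(n,L)$ contains at least $\epsilon^{-n^2L/256}$ functions whose pairwise uniform distances on $[0,1]^n$ exceed $2\epsilon$.*

*Proof.* For $L=1$, take the maps $x\mapsto Tx$ with entries on a grid of spacing $3\epsilon$ in $[0,1/n]$. Evaluation at the basis vectors separates them. There are at least $(3n\epsilon)^{-n^2}\ge\epsilon^{-n^2/2}$ of them.

Now let $L\ge2$, $k=\lfloor n/4\rfloor$ and $J=(L-1)k$. Write $x_0$ for the first input coordinate and $x'$ for the next $k$. For $w_1,\dots,w_J\in[0,\frac1{J+1}]^k$, define
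$$\varphi_w(x)=\sum_{s=1}^J\sigma\Big(x_0-\frac{s}{J+1}-\langle w_s,x'\rangle\Big).$$

We compute a multiple of $\varphi_w$ with $2k+2\le n$ neurons per layer. Of these, $k+1$ copy $(x_0,x')$. In each of the first $L-1$ layers, $k$ more neurons compute $k$ new summands, each multiplied by $1/(nL)$. The last neuron is an accumulator that starts at zero. It adds the summands of the preceding layer, again with weight $1/(nL)$.

Each weight matrix is a coordinate projection plus a matrix of Frobenius norm at most $\sqrt{3k}/(nL)\le1/L$. Each bias has norm at most one. Divide every weight matrix by $1+1/L$, and divide the $l$-th bias by $(1+1/L)^l$. The result lies in $\mathcal F(n,L)$, and one of its outputs is $\tau\varphi_w$ for a fixed $\tau\ge1/(3n^2L^2)$.

For $0\le s\le J$, evaluate $\varphi_w$ at $x_0=(s+1)/(J+1)$ with $x'$ equal to the $j$-th basis vector. The first $s$ ReLUs have nonnegative arguments and the others vanish. The value is thus a constant independent of $w$, minus $\sum_{s'\le s}w_{s'j}$. Taking differences in $s$, we see that if $\tau\varphi_w$ and $\tau\varphi_{w'}$ are within $2\epsilon$, then $|w_{sj}-w'_{sj}|\le4\epsilon/\tau$ for all $s$ and $j$.

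Let each of the $Jk$ parameters range over a grid of spacing $5\epsilon/\tau$. The number of values for each parameter is at least
$$\frac{\tau}{5\epsilon(J+1)}\ge\frac1{15(nL)^3\epsilon}\ge\epsilon^{-1/2}.$$
Since $Jk\ge n^2L/128$, the lemma follows. ∎

*Proof of Theorem 3.* A pruning is within $\epsilon$ of at most one member of the family in Lemma 7. So at most $2^P$ members are approximated, whatever the parameters are. By assumption, the expected number approximated is at least half of the family. Hence $2^{P+1}\ge\epsilon^{-n^2L/256}$. ∎

### 5.2 Width

*Proof of Theorem 4.* Suppose that in some layer of a pruned network, at most $n-1$ neurons are not identically zero on $[0,1]^n$. Apply the Borsuk–Ulam theorem to these neurons on the sphere inscribed in the cube. It gives two points at distance $1$ with the same activations in that layer, and hence with the same output. At one of the two points, the output differs from the input by at least $1/2$. This proves the first claim.

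In a random network of width $n$, the first neuron of a layer has all its weights and its bias negative with probability at least $\alpha^{n+1}$. Its inputs are nonnegative, so it then outputs zero under every pruning. These events are independent across layers. None of them occurs with probability at most $\exp(-D\alpha^{n+1})$. ∎

## 6 Conclusion

Couplings let a random network form subset sums in place, and a constant number of couplings reaches every matrix of determinant one. As a result, strong lottery tickets exist at the width of the target, with the optimal order of depth for polynomially small error. For constant error we do not know whether the factor $\log(nL)$ in the depth is needed. We also leave open whether odd widths need the one extra neuron.

## A Proof of Corollary 2

Join an input coordinate to a pair of neurons in the first hidden layer if the two weights between them satisfy $w\in[1/2,1]$ and $w'\in[-1,-1/2]$. These events are independent, and each has probability at least $\alpha^2/4$. Add dummy inputs if $n_{\rm in}<d$. The proof of Lemma 3 then assigns a distinct pair to each input, except with probability $n^2e^{-cn}$.

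Keep only these weights in the first layer. For every real $z$,
$$z=\sigma(wz)/w+\sigma(w'z)/w' .$$
So the first hidden state $h\ge0$ satisfies $\|h\|\le\|x\|$ and $x=Yh$, for a matrix $Y$ with $\|Y\|\le3$.

In the same way, assign to each output a distinct pair in the last hidden layer. Keep only those weights, and call the pruned output matrix $\hat W$. Then $\|\hat W\|\le2$. The identity
$$z=w\,\sigma(z/w)+w'\sigma(z/w')$$
gives a matrix $Y'$ with $\|Y'\|\le3$ and $\hat W\sigma(Y'y)=y$ for all $y$.

Let the target have matrices $T_l$ and biases $v_l$. It equals $x\mapsto\hat W\tilde f(h)$, where $\tilde f$ is a network of width $n$ and depth $L$ in the sense of Definition 1. To obtain $\tilde f$, multiply $T_1$ on the right by $Y$, and multiply $T_L$ and $v_L$ on the left by $Y'$.

Approximate the layers of $\tilde f$ with the middle $D-2$ random layers, using Proposition 5 as in the proof of Theorem 1. The matrices $Y$, $Y'$ and $\hat W$ increase the activations and the accumulated error by at most an absolute constant factor. Increasing $C$ absorbs this factor. ∎
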